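# The Minimax Regret of Two-Armed Linear Contextual Bandits for Every Margin Exponent α ≥ 1, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-armed linear contextual bandits with i.i.d. centered sub-Gaussian contexts in $\mathbb R^d$, under an eigenvalue condition and the margin condition $\mathbb P[|\Delta(x)|<h]\le(h/\delta)^\alpha$. Mao, Tang and Wang obtained regret $\widetilde O(d/\delta)$ for $\alpha\ge1$ and left its optimality open for $\alpha>1$. We show that it is not optimal. For every $\alpha\in[1,\infty]$, all $T\ge d\ge1$, and all $\delta$ below an absolute constant, the minimax regret is
$$\min\Big\{\sqrt{dT},\ d\,\delta^{-\frac{\alpha}{3\alpha-2}}+d^{\frac{\alpha+1}{2\alpha}}\delta^{-1}\Big\}$$
up to powers of $\log(dT/\delta)$. With a minimum gap $\delta$, the second expression is $d\delta^{-1/3}+\sqrt d/\delta$. The context distribution is unknown and may have dependent coordinates. Our algorithm knows the problem constants and is not computationally efficient.

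**Key words:** linear contextual bandits, minimax regret, margin condition, minimum gap, sub-Gaussian vectors.

## 1. Introduction

Contextual bandits model repeated decisions, such as assigning a treatment or making an offer, in which the best action depends on observed covariates. In the linear response bandit of Goldenshluger and Zeevi (2013) there are two actions, and their mean rewards differ by an unknown linear function $\Delta(x)$. The difficulty of the problem depends on how often $\Delta(x)$ is close to zero. The margin condition $\mathbb P[|\Delta(x)|<h]\le(h/\delta)^\alpha$ quantifies this.

Mao, Tang and Wang (henceforth MTW) determined the joint dependence of the minimax regret on $T$, $d$ and $\delta$ for $\alpha\le1$. For $\alpha>1$ their bound stays at $\widetilde O(d/\delta)$, and their Remark 1 leaves its optimality open. This range includes the widely studied minimum-gap model, $\alpha=\infty$. We settle the question up to logarithmic factors.

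**Table 1. Long-horizon regret for $\alpha\ge1$, omitting logarithmic factors.**

| Paper | Range | Upper bound | Lower bound |
|---|---|---|---|
| MTW | $\alpha=1$ | $d/\delta$ | $d/\delta$ |
| MTW | $1<\alpha\le\infty$ | $d/\delta$ | open |
| This paper | $1\le\alpha<\infty$ | $d\delta^{-\alpha/(3\alpha-2)}+d^{(\alpha+1)/(2\alpha)}/\delta$ | matching |
| This paper | $\alpha=\infty$ | $d\delta^{-1/3}+\sqrt d/\delta$ | matching |

### 1.1. Our contributions

**A rate below $d/\delta$.** After $n$ rounds, a confidence interval for $\Delta(x)$ has width about $\sqrt{d/n}$. An analysis based on such intervals gains nothing from the margin until $n\approx d/\delta^2$. However, the margin condition also constrains the unknown parameter, and the observed contexts can be used to test this constraint. We show that the constraint is strong for every sub-Gaussian context distribution, and we determine what it is worth.

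**Two sources of difficulty.** The two terms have different origins.

- The term $d^{(\alpha+1)/(2\alpha)}/\delta$ is unavoidable even when the context distribution is known. On the discrete cube, parity gives exponentially many parameters a margin simultaneously.
- The term $d\delta^{-\alpha/(3\alpha-2)}$ is the cost of locating a thin empty slab in an unknown distribution. It dominates when $d\ge\delta^{-4\alpha/(3\alpha-2)}$.

**A sharp decision bound under a soft margin.** Our main technical result, Lemma 1, concerns choosing a linear rule from noisy observations of the parameter. It bounds the loss linearly in the probability of the margin region, with an additive floor of $d^{-1/2}$. Both features are needed to match the lower bounds in every dimension.

### 1.2. Additional related works

Margin conditions appear in Bastani and Bayati (2020), Bastani et al. (2021) and Lee et al. (2025). Abbasi-Yadkori et al. (2011) prove a $\widetilde O(d^2/\delta)$ minimum-gap bound for adversarial contexts. Hao et al. (2020) and Papini et al. (2021) obtain regret bounded in $T$ under diversity conditions. Our concern is the polynomial dependence on $d$ and $\delta$.

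Our proof borrows several ideas.

- Representing a policy by its mean feature vector follows Hanna et al. (2023). Bounding selection bias by information follows Russo and Zou (2016).
- Low-entropy decompositions into well-behaved measures were developed by Austin (2018) and Eldan (2020). Ours uses the link between convex envelopes and strong data processing (Anantharam et al. 2013).
- The polynomials in Appendix B are, up to normalization, the adjusted polynomials of Li and Liu (2022).
- The coupling in Lemma 8 is the square-root measurement of Hausladen and Wootters (1994). It is used only in the analysis.
- Lemma 5 uses the sub-Gaussian comparison theorems of van Handel (2025) and Hua et al. (2026), in the spirit of Diakonikolas et al. (2025).

The scarcity of directions with a margin is analogous to the reverse Minkowski theorem for lattices (Regev and Stephens-Davidowitz 2017; see also Letwin et al. 2026). We do not use that theorem.

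## 2. Problem Setup

In round $t\le T$ the learner sees a context $x_t\in\mathbb R^d$, drawn independently from an unknown law $\mu$. It picks $a_t\in\{1,2\}$ and receives $\langle x_t,\beta^{(a_t)}\rangle+\varepsilon_t$. The noises are i.i.d., $\sigma^2$-sub-Gaussian and independent of the contexts. Put $\Delta_\beta=\beta^{(1)}-\beta^{(2)}$ and $\Delta(x)=\langle x,\Delta_\beta\rangle$. The regret is the sum of $|\Delta(x_t)|$ over the rounds in which the worse arm is picked.

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|_q$ for $L^q$ norms. The letter $G$ denotes a standard Gaussian vector, and $\operatorname{sgn}0=1$. A vector $X$ is *$w$-sub-Gaussian* if $\mathbb Ee^{\langle\lambda,X\rangle}\le e^{w|\lambda|^2/2}$ for all $\lambda$; in particular it is centered. If $P$ is its law, the Donsker–Varadhan inequality gives
$$|\mathbb E_QX|^2\le2w\,\mathrm{KL}(Q\|P).\tag{1}$$

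Let $v(\theta)=\mathbb E_\mu[x\operatorname{sgn}\langle x,\theta\rangle]$. If $\Delta_\beta=\theta$, following the sign of $\langle x,\theta'\rangle$ for one round costs
$$R(\theta,\theta')=\mathbb E_\mu\big[|\langle x,\theta\rangle|\mathbb 1\{\operatorname{sgn}\langle x,\theta\rangle\ne\operatorname{sgn}\langle x,\theta'\rangle\}\big]=\tfrac12\langle\theta,v(\theta)-v(\theta')\rangle.$$

### 2.1. Main assumptions

We use the assumptions of MTW, with $\alpha\in[1,\infty]$.

- **A1.** $\mu$ is $a^2$-sub-Gaussian.
- **A2.** $|\beta^{(1)}|,|\beta^{(2)}|\le b_0$.
- **A3.** $\mathbb E[xx^\top\mathbb 1\{\pm\Delta(x)>0\}]\succeq\underline\lambda I$ for both signs.
- **A4.** $\mathbb P[|\Delta(x)|<h]\le(h/\delta)^\alpha$ for all $h>0$. For $\alpha=\infty$ this means $|\Delta(x)|\ge\delta$ almost surely.

We treat $a^2\ge2$, $b_0\ge1$, $0<\underline\lambda\le1/2$ and $\sigma\ge1$ as fixed constants. Define
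$$\mathfrak r=d\,\delta^{-\frac{\alpha}{3\alpha-2}}+d^{\frac{\alpha+1}{2\alpha}}\delta^{-1},$$
with the exponents read as limits at $\alpha=\infty$.

## 3. Proposed Algorithm: Margin-Constrained Selection

Let $N=C'dT/\delta$ and $L=2\lceil C_0\log N\rceil$. Here $C_0$ is a large absolute constant and $C'$ is large in terms of the fixed constants. Let $\mathcal N$ be the set of points of $N^{-5}\mathbb Z^d$ with norm at most $2b_0+1$.

Given a finite set $\Theta$ and $r>0$, a *state* consists of a point $\theta\in\Theta$ and the laws of independent $(r^2/d)$-sub-Gaussian vectors $e_1,\dots,e_{L+1}$ with Lebesgue densities. A state generates observations $Y_j=\theta+e_j$.

**Algorithm 1.** Play uniformly at random for a first epoch of $dL^4$ rounds. After each epoch, of length $n$, do the following, stopping at time $T$.

1. Set $r=L^2\sqrt{d/n}$, $p=\max\{d/n,d^{-1/2}\}$ and $h=\delta p^{1/\alpha}/2$.
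2. Split the epoch into $L+2$ blocks of nearly equal size. For $0\le j\le L+1$, let $Y_j$ be the difference of the two arms' least-squares estimates on block $j$, plus an independent $N(0,I/n)$ vector.
3. Let $\widehat{\mathbb E}$ average over the epoch's contexts. Let $\widehat\Theta$ consist of the $\theta\in\mathcal N$ with
$$|\theta-Y_0|\le r,\qquad\widehat{\mathbb E}\,\mathbb 1\{|\langle x,\theta\rangle|<h\}\le L^2p,\qquad\widehat{\mathbb E}\big[xx^\top\mathbb 1\{\operatorname{sgn}\langle x,\theta\rangle=\pm1\}\big]\succeq\underline\lambda I/2.$$
4. For $\theta,\theta'\in\widehat\Theta$, compute the following, rounded up to a multiple of $N^{-2}$:
$$\widehat R(\theta,\theta')=\widehat{\mathbb E}\big[\min\{|\langle x,\theta\rangle|,Lr\}\,\mathbb 1\{\operatorname{sgn}\langle x,\theta\rangle\ne\operatorname{sgn}\langle x,\theta'\rangle\}\big].$$
5. Take a randomized rule $\hat\theta(Y_1,\dots,Y_{L+1})\in\widehat\Theta$ that minimizes the supremum of $\mathbb E\widehat R(\theta,\hat\theta)$ over all states on $\widehat\Theta$. Apply it to the observed $Y_j$.
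6. In the next epoch, of length $2n$, play arm 1 exactly when $\langle x_t,\hat\theta\rangle\ge0$.

If a Gram matrix is singular or $\widehat\Theta$ is empty, set $\hat\theta=0$. Only finitely many decision problems can arise in Step 5, so the algorithm is measurable. The last condition in Step 3 ensures that the chosen rule collects informative data on both arms, so no forced exploration is needed after the first epoch.

## 4. Main Result: Regret Upper Bound

**Theorem 1.** *Let $\alpha\in[1,\infty]$, $\delta\in(0,1)$ and $T\ge d$. Under A1–A4, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le C''\log^C(2dT/\delta)\,\min\{\sqrt{dT},\mathfrak r\},$$
*where $C$ is absolute and $C''$ depends only on $a,b_0,\underline\lambda,\sigma$.*

At $\alpha=1$ we have $\mathfrak r=2d/\delta$, which recovers the rate of MTW. For every $\alpha>1$, the first term of $\mathfrak r$ improves on $d/\delta$ by a power of $1/\delta$, and the second by a power of $d$.

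### 4.1. A technical lemma on decisions under a margin

**Lemma 1.** *Let $\mu$ be 1-sub-Gaussian. Let $\Theta$ be a finite subset of a ball of radius $r\ge1$, and suppose that $\mu(|\langle x,\theta\rangle|<1)\le p$ for all $\theta\in\Theta$. Let $N\ge\max\{d,r\}$ exceed an absolute constant, and let $L=2\lceil C_0\log N\rceil$. For every finitely supported prior on states, some randomized rule $\hat\theta(Y_1,\dots,Y_{L+1})\in\Theta$ satisfies*
$$\mathbb ER(\theta,\hat\theta)\le L^Cr^2\big(p+d^{-1/2}\big).$$

The trivial bound is $2r$. The lemma improves on it when $p$ is small and $r\ll\sqrt d$, even though the least-squares prediction error $r$ may be far larger than the margin.

The proof is in Appendix A. It splits $\mu$ into pieces that satisfy a Poincaré inequality after Gaussian smoothing. On each piece, the margin forces a nearly optimal policy to lie on a short list, and a fresh observation can select from that list. As a result, each observation halves the posterior-sampling regret until the stated level is reached.

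### 4.2. Proof of Theorem 1

Consider an epoch of length $n$ whose rule gives each arm a population second-moment matrix at least $\underline\lambda I/4$. This holds in the first epoch. Let $\theta^\circ\in\mathcal N$ be nearest to $\Delta_\beta$.

We have $\log|\mathcal N|\le dL$. Covariance concentration and the multiplicative Chernoff bound (Vershynin 2018), with a union bound, show that the following hold with probability $1-O(1/N)$.

1. Every block Gram matrix is at least $(cn/L)I$, and $|Y_0-\Delta_\beta|\le r/2$.
2. For $\theta\in\mathcal N\cup\{\Delta_\beta\}$, the matrices in Step 3 are within $\underline\lambda/4$ of their means in operator norm.
3. Consider the indicators in Step 3, the indicator of $|\Delta(x)|<2h$, and the summands of $\widehat R/(Lr)$, over all grid points. For each of these, the empirical and true means are each at most twice the other plus $CdL/n$.
4. Every context in the epoch satisfies $|\langle x,\theta^\circ-\Delta_\beta\rangle|\le N^{-3}<|\Delta(x)|/2$. This item uses A1 and A4.

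On this event $\theta^\circ\in\widehat\Theta$, because $\mathbb P[|\Delta(x)|<2h]\le p$. Every $\theta\in\widehat\Theta$ has $\mu(|\langle x,\theta\rangle|<h)\le3L^2p$. The eigenvalue hypothesis also passes to the next epoch.

Condition on the past, on the epoch's contexts and actions, and on $Y_0$. The actions do not depend on the epoch's rewards. Hence the vectors $Y_j-\Delta_\beta$, $j\ge1$, are independent and $(r^2/d)$-sub-Gaussian. We claim that
$$\mathbb ER(\Delta_\beta,\hat\theta)\le L^C\big(\min\{r,\ r^2p/h\}+r^3\big)+O(1/N).\tag{2}$$

Since $|\hat\theta-\Delta_\beta|\le2r$, the regret is at most $2ar$. Up to $O(1/N)$ it is also at most $Lr\,\mathbb P[|\Delta(x)|\le Lr]$. If $h>Lr$, then A4 bounds the latter by $L^2r^2p/h$, which gives (2).

Suppose instead that $h\le Lr$. Rescale contexts by $1/a$ and parameters by $a/h$, and apply Lemma 1 with radius $aLr/h\in[1,N]$. Together with item 3, it shows that every finitely supported prior on states has Bayes risk at most $L^C(r^2p/h+r^3)+O(1/N)$ for the loss $\widehat R$.

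The randomized rules form a weak\* compact convex subset of $L^\infty$, and each state's risk is continuous and affine on it. By the minimax theorem (Sion 1958), the rule in Step 5 exists and obeys the same bound in every state.

Because of the added Gaussian vectors, moving the center of the observations from $\theta^\circ$ to $\Delta_\beta$ changes their law by $O(1/N)$ in total variation. The same move changes $R$ by $O(1/N)$, as does the truncation at $Lr$. Item 3 converts $\widehat R$ back to $R$, which proves (2).

The next epoch therefore costs at most
$$L^C\Big(\min\Big\{\sqrt{dn},\ \frac d\delta\Big(\frac dn\Big)^{1-1/\alpha}+\frac{d^{(\alpha+1)/(2\alpha)}}\delta\Big\}+d\Big).$$
The quantity $\sqrt{dn}$ increases in $n$, while $(d/\delta)(d/n)^{1-1/\alpha}$ does not. They cross at the value $d\delta^{-\alpha/(3\alpha-2)}$. So each epoch, including the first, costs at most $L^C\min\{\sqrt{dT},\mathfrak r\}$. There are at most $L$ epochs, and the failure events cost $O(L)$ in total. ∎

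## 5. Main Result: Regret Lower Bound

**Theorem 2.** *There are absolute constants $c,\delta_0>0$ such that the following holds for all $\alpha\in[1,\infty]$, $\delta\le\delta_0$ and $T\ge d$. Every policy has expected regret at least $c\min\{\sqrt{dT},\mathfrak r\}$ on some instance that satisfies A1–A4 and has standard normal noise.*

### 5.1. Reduction to an information bound

Fix $n\ge d$, and put $\epsilon=(600n)^{-1/2}$ and $r=\epsilon\sqrt d$. Let $\beta^{(2)}=0$, and let $\beta^{(1)}=\theta$ be uniform on $\{\pm\epsilon\}^d$.

**Lemma 2.** *Let $\mu_0$ have identity second-moment matrix. Suppose that the context laws $\mu_\theta$ satisfy $\chi^2(\mu_\theta\|\mu_0)\le2r^2$, $\mathbb E|\Delta(x)|\ge r/\sqrt2$ and $\mathbb E\Delta(x)^2\le2r^2$. Then every policy has average regret at least $\sqrt{dn}/100$ in the first $n$ rounds.*

*Proof.* Compare the data with contexts from $\mu_0$ and pure-noise rewards. Each round contributes at most $3r^2$ to the KL divergence, so the history carries at most $3nr^2$ nats about $\theta$. By (1), the posterior mean $m_t$ before round $t$ satisfies $\mathbb E|m_t|^2\le6n\epsilon^2r^2=r^2/100$.

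Encode the action as $\pi_t(x)\in[-1,1]$. Replacing $\mu_\theta$ by $\mu_0$ and using Cauchy–Schwarz gives
$$\mathbb E[\Delta(x_t)\pi_t(x_t)]\le\mathbb E|m_t|+\sqrt2\,r^2\le0.16\,r.$$
The regret of the round is $\frac12\mathbb E[|\Delta(x_t)|-\Delta(x_t)\pi_t(x_t)]\ge r/4$. ∎

### 5.2. Proof of Theorem 2

We may assume that $d$ is odd. Otherwise use $d-1$ coordinates and append an irrelevant random sign.

In both families below, $|\Delta(x)|\ge g$ almost surely for some $g>0$, and $\mathbb P[|\Delta(x)|<h]\le2h/r$. Since $\alpha\ge1$, A4 then holds whenever $g\ge\delta(2g/r)^{1/\alpha}$. Both families are symmetric with second-moment matrix at least $I$, which gives A3.

*The cube.* Let $\mu_\theta=\mu_0$ be uniform on $\{\pm1\}^d$. Then $\Delta(x)/\epsilon$ is an odd integer, and each value has probability at most $d^{-1/2}$. Thus $g=\epsilon$, and A4 holds for
$$n\le n_1:=d^{1/\alpha}\delta^{-2}/2400.$$
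Khintchine's inequality gives $\mathbb E|\Delta(x)|\ge r/\sqrt2$.

*The empty slab.* Let $\mu_0=N(0,I)$, and let $\mu_\theta$ be $\mu_0$ conditioned on $|\langle x,\theta\rangle|\ge g:=r^3$. The removed mass is at most $r^2$, which gives the hypotheses of Lemma 2. Assumption A1 holds because
$$\mathbb E\cosh\langle\lambda,x\rangle-1\le2(e^{|\lambda|^2/2}-1)\le e^{|\lambda|^2}-1.$$
Assumption A4 holds for
$$n\le n_2:=d\,\delta^{-2\alpha/(3\alpha-2)}/2400.$$

For small $\delta_0$ we have $n_2\ge2d$. Apply Lemma 2 with $n=\min\{T,\lfloor\max(n_1,n_2)\rfloor\}$ and the corresponding family. Since $\sqrt{d\max(n_1,n_2)}\ge c\,\mathfrak r$, the theorem follows. ∎

## 6. Conclusion

Theorems 1 and 2 determine the minimax regret for $\alpha\ge1$ up to logarithmic factors, complementing the results of MTW for $\alpha\le1$. Beyond $\alpha=1$ the polynomial dependence on the horizon no longer improves, but the dependence on $d$ and $\delta$ does. We have not optimized the power of the logarithm. We also leave open whether the rate can be attained in polynomial time, or without knowing $\alpha$ and $\delta$.

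## Appendix A: Proof of Lemma 1

Put $\tau=r/\sqrt d$. A quantity is *negligible*, written $\mathsf{neg}$, if it is at most $N^C2^{-L/C}$ with $C$ independent of $C_0$. We choose $C_0$ last, so that all such quantities are at most $N^{-2}$. We assume $L\le N$.

We may assume that $\mu$ is finitely supported. Indeed, partition $\mathbb R^d$ according to which of $(-\infty,-1]$, $(-1,0)$, $[0,1)$, $[1,\infty)$ contains each $\langle x,\theta\rangle$. Replace $x$ by its mean on its cell. The cells are convex, so this preserves $v$ on $\Theta$ and the margin probabilities. It preserves sub-Gaussianity by Jensen's inequality.

For an $O(1)$-sub-Gaussian vector $X$ and a weight $|w|\le2$, truncating each marginal gives
$$|\mathbb E[Xw]|\le C\sqrt L\,\mathbb E|w|+\mathsf{neg}.\tag{3}$$

### A.1. Regular laws and short lists

Associate to $x\in\mathbb R^d$ the unit vector $\phi_x=e^{i\langle G,x\rangle}\in L^2(G)$. A *measurement* of $X$ is a random variable $\xi$ with $\mathbb P[\xi\in A\mid X=x]=\langle\phi_x,E(A)\phi_x\rangle$, for some positive operator-valued measure $E$. We use two standard examples.

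- $X+G$ is a measurement. The Fourier transform yields $X+G/2$, and one adds independent noise.
- Independent Poisson counts with means $X_l^2$, in any orthonormal coordinates, form a measurement. They arise from the Hermite basis.

A finitely supported $X$ is *regular* if, for every measurement $\xi$ and every integrable $F$,
$$\log\mathbb E\exp\big(2\,\mathbb E[F(\xi)\mid X]\big)\le2\log\mathbb Ee^{F(\xi)}.\tag{4}$$
Translations act unitarily on the vectors $\phi_x$, so they preserve regularity.

**Lemma 3 (Decomposition).** *Let $X$ be finitely supported.*

*(i) There is a finite-valued label $\omega$ such that $X$ is regular given $\omega$, and $I(X;\omega)\le CL(1+\mathbb E|X-\mathbb EX|^2)$.*

*(ii) Suppose that $X$ has law $\mu$ conditioned on an event of probability at least $2^{-L}$, and let $M$ be an invertible matrix. There is a label $\omega$, with $z_\omega=\mathbb E[X\mid\omega]$, such that given $\omega$ the vector $MX$ is regular and $X-z_\omega$ is 2-sub-Gaussian. Moreover, $\mathbb E|z_\omega|^2\le CL(1+\mathbb E|MX|^2)$.*

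**Lemma 4 (Consequences of regularity).** *A centered regular $X$ has the following properties.*

- *(a) $X$ is 1-sub-Gaussian.*
- *(b) $\operatorname{Var}F(X+G)\le2\,\mathbb E|\nabla F(X+G)|^2$.*
- *(c) $\log\mathbb Ee^{X^\top BX}\le5\,\mathbb EX^\top BX$ whenever $0\preceq B\preceq I$.*
- *(d) $\operatorname{Var}f(X)\le C\,\mathbb E|\nabla f|^2+C\,\mathbb E|\nabla^2f-\mathbb E\nabla^2f|^2$ for polynomials $f$ of degree at most 3.*

For $\theta\sim\nu$ on $\Theta$ and $U=\langle x,\theta\rangle$, define
$$s(x)^2=\operatorname{Var}U,\quad q(x)=\min\{\mathbb P[U\ge0],\mathbb P[U<0]\},\quad p(x)=\mathbb P[|U|<1],\quad\mathsf v(x)=\operatorname{Cov}(U,\operatorname{sgn}U).$$
Put $\mathsf V(\nu)=\mathbb E_\mu\mathsf v(x)=\mathbb E\langle\theta-\mathbb E\theta,v(\theta)\rangle$. This is twice the regret of sampling a parameter from $\nu$.

**Lemma 5 (Anti-concentration).** *If $\nu$ is regular, then $q(x)(s(x)+1)\le CL^3(\mathsf v(x)+p(x))$ outside a set of negligible $\mu$-measure.*

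A pair $(y,y')$ has *list exponent* $H$ if some measure $Q$ of total mass at most $e^H$ satisfies
$$\mathbb E_y\sum_k\big(\mathbb P[y'=k\mid y]-Q(k)\big)_+\le\mathsf{neg}.$$

**Lemma 6 (Short lists).** *Let $X$ be centered and regular, with $|X|\le K\le N^C$. Let $y$ be finitely supported, with $|y|\le\varrho$. For an arbitrary function $c$, put $U_y=c(X)+\langle X,y\rangle$, and suppose that $\mathbb P_X[|U_y|<1/2]\le\bar p$ for every $y$. Let $S_y(X)\in[-1,1]$ equal $\operatorname{sgn}U_y$ whenever $|U_y|\ge1/2$, and put $f(y)=\mathbb E_X[XS_y]$.*

*For each $\epsilon\in(0,1]$ there is a pair $(y,y')$ with equal marginals and list exponent $L^C(1+\varrho^2/\epsilon^2)$ such that*
$$\mathbb E|f(y)-f(y')|\le C(\epsilon K+\sqrt L)\,\bar p+\mathsf{neg}.$$

Lemma 6 is proved in Appendix B, and Lemmas 3–5 in Appendix C.

### A.2. One observation halves the regret

**Lemma 7.** *Let $\theta\sim\nu$ be regular, and let $e$ be $\tau^2$-sub-Gaussian given $\theta$. Let $\mathcal G$ be any σ-field for which $\theta+e$ is measurable. Then*
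$$\mathbb E\,\mathsf V(\mathrm{Law}(\theta\mid\mathcal G))\le\tfrac12\mathsf V(\nu)+L^C(r^2p+\tau r).$$

*Proof.* Let $f$ be a function of $\theta$ and independent randomness, and define $\mathcal T(f)=\mathbb E\langle\theta-\mathbb E[\theta\mid\mathcal G],f\rangle$. We must bound $\mathcal T(v(\theta))$.

We have $\theta-\mathbb E[\theta\mid\mathcal G]=\mathbb E[e\mid\mathcal G]-e$ and $\mathbb E\langle e,f\rangle=0$. Hence
$$\mathcal T(f)=\mathbb E\langle e,\hat f\rangle,\tag{5}$$
where $\hat f$ is a fresh draw from the law of $f$ given $\mathcal G$.

Suppose that $(\theta,\theta')$ has list exponent $H$ and that $|f|\le N^C$. By convexity, the law of $\theta'$ given $\mathcal G$ is dominated by $Q$ up to negligible expected mass. A union bound against $Q$ in (5) then gives
$$\mathcal T(f(\theta'))\le\tau\sqrt{2(H+L)}\;\mathbb E|f(\theta')|+\mathsf{neg}.\tag{6}$$

*Step 1: Group the contexts.* Let $\bar S_\theta(x)$ be $\operatorname{sgn}\langle x,\theta\rangle$ minus its more likely value under $\nu$. Then $\mathbb E_\theta|\bar S_\theta(x)|=2q(x)$ and $\mathcal T(v)=\mathbb E_\mu\mathcal T(x\bar S_\theta(x))$.

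Discard the contexts that violate Lemma 5, have $|x|^2>CdL$, or have $q(x)\le2^{-L}$. Divide the rest into at most $L^2$ dyadic groups, on each of which $s(x)+1\in[s,2s)$ and $q(x)\in(q/2,q]$. Also discard the groups of mass below $2^{-L}$. The discarded contexts contribute a negligible amount.

Let $\Lambda$ be a power of $L$ to be chosen later. Since $\mathcal T(x\bar S_\theta(x))\le s(x)$, the groups with $s\le\Lambda^2\tau r$ contribute at most $2\Lambda^2\tau r$. Fix any other group, and let $X$ have law $\mu$ conditioned on it.

*Step 2: Change coordinates and decompose.* Put $y=\theta-\mathbb E\theta$, $\Gamma=\operatorname{Cov}\theta$, and
$$M=\frac{(\Gamma+I/d)^{1/2}}{\Lambda\tau},\qquad K=\frac{C\sqrt L\,s}{\Lambda\tau}\ge1,\qquad\varrho=C\sqrt L\,\Lambda r,\qquad\epsilon=\frac{\Lambda^2\tau r}s\le1.$$
Then $|MX|\le K/2$ and $\varrho=\epsilon K$. Lemma 4(c) with $B=(d\Gamma+I)^{-1}$ shows that $|M^{-1}y|\le\varrho$ except with negligible probability.

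Apply Lemma 3(ii) to $X$ and $M$. It gives $\mathbb E|z_\omega|\le C\sqrt LK$. For a fixed $\omega$, write $z=z_\omega$ and
$$\mathbb E_\omega[X\bar S_\theta]=z\,\mathbb E_\omega\bar S_\theta+f(\theta),\qquad f(\theta)=\mathbb E_\omega[(X-z)\bar S_\theta].$$
By (5), the first term contributes at most $C\tau\sqrt L\,|z|q+\mathsf{neg}$. By (3), $\mathbb E|f(\theta)|\le C\sqrt L\,q+\mathsf{neg}$.

*Step 3: Pass to a short list.* Let $p_\omega(\theta)=\mathbb P_\omega[|\langle X,\theta\rangle|<1]$. Classify the $\theta$ with $|M^{-1}y|\le\varrho$ by two quantities: the multiple $k$ of $1/2$ nearest to $\langle z,y\rangle$, and the dyadic size of $p_\omega(\theta)+2^{-L}$. There are at most $N^C$ classes.

Within each class, apply Lemma 6 to $M(X-z)$ and $M^{-1}y$, with offset $\langle X,\mathbb E\theta\rangle+k$ and with $S_y=\operatorname{sgn}\langle X,\theta\rangle$. Its hypotheses hold because $U_y$ is within $1/4$ of $\langle X,\theta\rangle$. For the remaining $\theta$, set $\theta'=\theta$.

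Adding the measures $Q$ of the classes, we obtain a pair $(\theta,\theta')$ with equal marginals and list exponent $L^CK^2$. It satisfies
$$\mathbb E|Mf(\theta)-Mf(\theta')|\le C\varrho\,\mathbb Ep_\omega(\theta)+\mathsf{neg}.$$
Pairing this difference with $M^{-1}(y-\mathbb E[y\mid\mathcal G])$ gives
$$\mathcal T(f(\theta)-f(\theta'))\le C\varrho^2\,\mathbb Ep_\omega(\theta)+\mathsf{neg}.$$
By (6), $\mathcal T(f(\theta'))\le L^C\tau Kq+\mathsf{neg}$.

*Step 4: Sum.* Note that $\tau K=C\sqrt L\,s/\Lambda$. Averaging over labels and groups, and then using Lemma 5, we get
$$\mathcal T(v)\le L^{C_1}\Lambda^{-1}(\mathsf V(\nu)+p)+CL\Lambda^2(r^2p+\tau r)+\mathsf{neg},$$
where $C_1$ does not depend on $\Lambda$. Take $\Lambda=2L^{C_1}$. The negligible term is absorbed because $\tau r\ge1/N$. ∎

### A.3. Completing the proof

Alternate between revealing labels and making observations. Let $J_0$ be the label of Lemma 3(i) for the prior law of $\theta$. After observing $Y_j$, for $1\le j\le L$, let $J_j$ be the label for the current conditional law of $\theta$. Each label is generated from $\theta$ and the past with fresh randomness. The minimizers in the proof of Lemma 3 form compact sets with a closed graph, so they can be selected measurably.

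Write $J=(J_0,\dots,J_L)$ and $\mathbf Y=(Y_1,\dots,Y_L)$. Since $\mathsf V\le2r$ always, $L$ applications of Lemma 7 give
$$\mathbb E\,\mathsf V(\mathrm{Law}(\theta\mid J,\mathbf Y))\le L^C(r^2p+\tau r).\tag{7}$$

The learner does not see $J$. It draws $\hat J$ from the law of $J$ given $(\mathbf Y,Y_{L+1})$. It then draws $\hat\theta$ from the law of $\theta$ given $\mathbf Y$ and $J=\hat J$.

Let $\bar v(J,\mathbf Y)=\mathbb E[v(\theta)\mid J,\mathbf Y]$, which has norm at most 1. Then $2\,\mathbb ER(\theta,\hat\theta)$ equals the left side of (7) plus
$$\mathbb E\langle\theta,\bar v(J,\mathbf Y)-\bar v(\hat J,\mathbf Y)\rangle=\mathbb E\langle e_{L+1},\bar v(\hat J,\mathbf Y)\rangle\le\tau\sqrt{2I(Y_{L+1};\hat J\mid\theta,\mathbf Y)},$$
where the last step is (1). By the definition of $\hat J$, the chain rule and Lemma 3(i), this information is at most
$$I(Y_{L+1};J\mid\mathbf Y)\le\sum_jI(\theta;J_j\mid J_{<j},Y_{\le j})\le CL^2r^2.$$
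Since $\tau r=r^2d^{-1/2}$, Lemma 1 follows. ∎

## Appendix B: Proof of Lemma 6

We build a feature map for $y$ to which Lemma 8 of Appendix C applies. The main point is to expand $e^{iu\langle X,y'-y\rangle}$ as a power series in $u$ with controlled coefficients. Fourier inversion turns powers of $u$ into derivatives of a smoothed sign function, and these are negligible outside the margin region.

Put $A=16L^3/\epsilon$, $D=A(y'-y)$, $g=e^{-L^2|D|^2/2}$ and $\varphi(\eta)=\mathbb Ee^{i\eta\langle X,D\rangle}$. We view these as kernels in $(y,y')$.

Let $\|k\|_*$ be the infimum of $\max|\mathsf a_y|\cdot\max|\mathsf b_{y'}|$ over Hilbert-space factorizations $k=\langle\mathsf a_y,\mathsf b_{y'}\rangle$. This is a norm, and it is submultiplicative for pointwise products. For any random vector $Z$,
$$\|\mathbb E[w_ye^{i\langle Z,D\rangle}]\|_*\le\max_y\|w_y\|_2.$$
All errors in kernel identities below are measured in $\|\cdot\|_*$.

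**Step 1: Polynomial expansion.** Let $\tilde X=X+G$. Define symmetric tensors $P_j$ by
$$\sum_j\langle P_j(x),\lambda^{\otimes j}\rangle=e^{\langle\lambda,x\rangle}/\mathbb Ee^{\langle\lambda,\tilde X\rangle}.$$
Differentiating shows that $\mathbb E\nabla^k\langle P_j,B\rangle(\tilde X)=B\,\mathbb 1\{j=k\}$ for symmetric $B$.

For centered Hilbert-valued $F$, Lemma 4(b) applied to $|F|^{L/2}$ and Hölder's inequality give
$$\|F\|_L^2\le\|F\|_2^2+\tfrac{L^2}2\|\nabla F\|_L^2\le L^2\|\nabla F\|_L^2.$$
Iterating, $\|\langle P_j(\tilde X),B\rangle\|_L\le L^j|B|$. Put $c_j(w)=\mathbb E[w(X)P_j(\tilde X)]$ and $L'=L/(L-1)$. By duality,
$$|c_j(w)|\le L^j\|w\|_{L'}.\tag{8}$$

Let $|\eta|\le1$ and $F(x)=\mathbb EF_0(\eta x+\sqrt{L^2-\eta^2}\,G)$. The remainder $F-\sum_{j<L}\langle P_j,\mathbb E\nabla^jF(\tilde X)\rangle$ has mean-zero derivatives of all orders below $L$. Apply Lemma 4(b) $L$ times, followed by Bessel's inequality for Hermite polynomials. This bounds the $L^2$ norm of the remainder by
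$$2^{L/2}\|\nabla^LF\|_2\le\Big(\frac{2L\eta^2}{L^2-1}\Big)^{L/2}\|F_0(\eta X+LG)\|_2\le|\eta|2^{-L}\|F_0(\eta X+LG)\|_2.$$

Pair the remainder with a weight $w_y(X)$ satisfying $\|w_y\|_2\le1$. By the Riesz theorem, the resulting functional of $F_0$ is integration against a function of $\eta X+LG$ with $L^2$ norm at most $|\eta|2^{-L}$. Taking $F_0=e^{i\langle\cdot,D\rangle}$ gives
$$g\,\mathbb E[w_ye^{i\eta\langle X,D\rangle}]=g\,\varphi(\eta)\sum_{j<L}\eta^j\langle c_j(w_y),(iD)^{\otimes j}\rangle+O(|\eta|2^{-L}).\tag{9}$$
It remains to control the factor $\varphi(\eta)$.

**Step 2: Only power sums matter.** For $\boldsymbol\eta$ with entries in $[-1,1]$, let $\Phi(\boldsymbol\eta)=g^2\prod_k\varphi(\eta_k)$. Since $\|D_lg\|_*\le1$ and $\|X_l\|_2\le1$, we have $\|\partial_k\Phi\|_*\le d$. Applying (9) with the weights $X_l$ gives
$$\partial_k\Phi=\Phi\sum_{j<L}\eta_k^j\,\mathcal D_j+O(d2^{-L}),\qquad\mathcal D_j=\sum_liD_l\langle c_j(X_l),(iD)^{\otimes j}\rangle.$$
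Consider a path along which $\sum_k\eta_k^j$ is constant for $1\le j\le L$. The main terms cancel along it. So $\Phi$ changes by at most $Cd2^{-L}$ times the $\ell_1$ length of the path.

**Step 3: Randomize the power sums.** Let $\mathsf T_j$ be the Chebyshev polynomials. Put $n=24L^4$ and $\vartheta_k=\pi(k-\frac12)/n$. For $b\in\mathbb R^L$ and $k\le n$, consider
$$\eta_k=\cos\Big(\vartheta_k-\frac2n\sum_{l\le L}\frac{b_l}l\sin l\vartheta_k\Big).$$
By trigonometric orthogonality, the map $b\mapsto(\sum_k\mathsf T_j(\eta_k))_{1\le j\le L}$ vanishes at $0$ and has Jacobian $I$ there. On $|b|\le2L$, each entry of the Jacobian changes by at most $12L^3/n$. The Jacobian therefore stays within $1/2$ of $I$ in operator norm.

The contraction principle gives a 2-Lipschitz right inverse on the ball of radius $L$. Composing with the projection onto that ball, we obtain an $L^C$-Lipschitz map $\boldsymbol\eta:\mathbb R^L\to[-1,1]^n$ with
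$$\sum_k\mathsf T_j(\eta_k(\zeta))=\zeta_j\qquad(1\le j\le L,\ |\zeta|\le L).$$

Put $\mathbf b(\eta)=(\mathsf T_j(\eta)-\mathsf T_j(0))_{1\le j\le L}$. For complex $|\eta|\le L^{-2}$ we have $|\mathbf b'(\eta)|\le2L^{3/2}$, and so $|\mathbf b(\eta)|\le1/2$.

Let $\eta$ be real with $|\eta|\le L^{-2}$, and let $|\zeta|\le L-1$. As $t$ runs from $\eta$ to $0$, the path $(\boldsymbol\eta(\zeta+\mathbf b(\eta)-\mathbf b(t)),t)$ keeps its first $L$ power sums constant. Step 2 gives
$$\varphi(\eta)\Phi(\boldsymbol\eta(\zeta))=\Phi(\boldsymbol\eta(\zeta+\mathbf b(\eta)))+|\eta|\,\mathsf{neg}.$$
For other $\zeta$, the two sides differ by at most $N^C|\eta|$. Averaging over a standard Gaussian $\zeta\in\mathbb R^L$ and changing measure yields
$$\varphi(\eta)\,\mathbb E\Phi(\boldsymbol\eta(\zeta))=\mathbb E[\ell_\eta\Phi(\boldsymbol\eta(\zeta))]+|\eta|\,\mathsf{neg},\qquad\ell_\eta=e^{\zeta^\top\mathbf b(\eta)-\mathbf b(\eta)^\top\mathbf b(\eta)/2}.\tag{10}$$

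Take independent copies $X^{(k)}$ of $X$ and independent Gaussians $G,G',G''$. Set
$$Z=\sum_k\eta_k(\zeta)X^{(k)}+L(G+G'+G''),\qquad\mathcal K=\mathbb Ee^{i\langle Z,D\rangle}=g\,\mathbb E\Phi(\boldsymbol\eta(\zeta)).$$
Let $\mathsf H_j$ be the Hermite tensors, and define
$$\lambda_\eta(w)=\ell_\eta\sum_{j<L}(\eta/L)^j\langle c_j(w),\mathsf H_j(G)\rangle.$$
By (8), the sum has $L^2$ norm at most $2\|w\|_{L'}$ for complex $|\eta|\le L^{-2}$. Combining (9) and (10), for real $\eta$ in this range,
$$\mathcal K\,\mathbb E[w_ye^{i\eta\langle X,D\rangle}]=\mathbb E[\lambda_\eta(w_y)e^{i\langle Z,D\rangle}]+|\eta|\,\mathsf{neg}.\tag{11}$$

The function $\lambda_\eta(w)$ is linear in $w$ and entire in $\eta$, and $\|\ell_\eta\|_2\le e^{1/8}$ on the disc. Cauchy's estimates give
$$\lambda_\eta(w)=\mathbb Ew+\sum_{j\ge1}\eta^j\lambda^{(j)}(w),\qquad\|\lambda^{(j)}(w)\|_2\le3L^{2j}\|w\|_{L'}.\tag{12}$$

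**Step 4: Use the margin.** Let $\psi$ be odd, with $\psi(\infty)=1$ and $\psi'(t)=c_L(\sin8t/8t)^L$. Then $c_L\le10\sqrt L$. Also $\psi'(t)=\int e^{iut}\,m(du)$ for a positive measure $m$ of mass $c_L$ on $[-8L,8L]$.

The function $\sin t/t$ and all its derivatives are bounded by $\min\{1,2/|t|\}$. By Leibniz's rule,
$$|\psi^{(j)}(t)|\le(8L)^j\chi(t)\quad(j\ge1),\qquad\chi(t)=\mathbb 1\{|t|<1/2\}+2^{-L}.$$
Moreover, $|\psi(t)-\operatorname{sgn}t|\le2^{-L}$ for $|t|\ge1/2$. By (3), replacing $f$ by $\tilde f(y)=\mathbb E[X\psi(U_y)]$ costs at most $C\sqrt L\,\bar p+\mathsf{neg}$.

For each coordinate $l$,
$$\tilde f_l(y')-\tilde f_l(y)=\int\mathbb E\big[X_le^{iuU_y}(e^{i(u/A)\langle X,D\rangle}-1)\big]\frac{m(du)}{iu}.$$
Substitute (11) and (12) with $\eta=u/A$. The factor $|\eta|$ in the error cancels the singularity at $u=0$. We obtain
$$(\tilde f_l(y')-\tilde f_l(y))\,\mathcal K=\mathbb E[\mathsf a_{l,y}e^{i\langle Z,D\rangle}]+\mathsf{neg},\qquad\mathsf a_{l,y}=\sum_{j\ge1}(iA)^{-j}\lambda^{(j)}\big(X_l\psi^{(j)}(U_y)\big).\tag{13}$$
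Since $8L^3/A=\epsilon/2$, we have $\|\mathsf a_{l,y}\|_2\le3\epsilon\|X_l\chi(U_y)\|_{L'}$. As $L'\le2$, Minkowski's inequality gives
$$\Big(\sum_l\|\mathsf a_{l,y}\|_2^2\Big)^{1/2}\le3\epsilon K\|\chi(U_y)\|_{L'}\le9\epsilon K(\bar p+2^{-L}).\tag{14}$$

**Step 5: Construct the coupling.** Taking a direct sum over $l$, write the errors in (13) as $\langle\mathsf c_{l,y},\phi'_{y'}\rangle$. Here the $\phi'_{y'}$ are unit vectors and $|\mathsf c_{l,y}|\le\epsilon_1$, with $\epsilon_1>0$ negligible. Use the unit vectors
$$\tilde\phi_y=\sqrt{1-\epsilon_1}\,e^{iA\langle Z,y\rangle}\oplus\sqrt{\epsilon_1}\,\phi'_y.$$

By (13), each $\tilde f_l$ satisfies the hypothesis of Lemma 8 for these vectors. In the first summand we use $\sqrt{1-\epsilon_1}\,\overline{\mathsf a_{l,y}}\,e^{iA\langle Z,y\rangle}$. The error term and the term $\epsilon_1(\tilde f_l(y')-\tilde f_l(y))\langle\phi'_y,\phi'_{y'}\rangle$ need only vectors of norm $O(\sqrt{\epsilon_1})$ in the second summand. Lemma 8 and (14) then give
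$$\mathbb E|\tilde f(y)-\tilde f(y')|\le C\epsilon K\bar p+\mathsf{neg}.$$

It remains to bound the list exponent. By Lemma 4(a), $A\langle Z,y\rangle$ is $w$-sub-Gaussian with $w=A^2\varrho^2(n+3L^2)$. Let $\Pi$ project onto the polynomials in $Z$ of degree below $k=\lceil12w\rceil+L$. Taylor's theorem gives
$$|(I-\Pi)\tilde\phi_y|^2\le\epsilon_1+2(2w)^k/k!=\mathsf{neg}.$$
With the vectors $o_{y'}$ of Lemma 8,
$$\mathbb P[y'\mid y]\le2|\Pi o_{y'}|^2+2|\langle o_{y'},(I-\Pi)\tilde\phi_y\rangle|^2.$$
The first term does not depend on $y$, and it sums to at most $2\operatorname{rank}\Pi\le2(d+1)^k$. The second term has negligible sum. So the list exponent is at most $L^C(1+\varrho^2/\epsilon^2)$. ∎

## Appendix C: Additional Technical Lemmas

**Lemma 8 (Square-root coupling).** *Let $y\sim\nu$ be finitely supported, and let $\phi_y$ be unit vectors in a Hilbert space. There is a pair $(y,y')$ with both marginals $\nu$ and $\mathbb P[y'\mid y]=|\langle o_{y'},\phi_y\rangle|^2$, where $\sum o_{y'}o_{y'}^*\preceq I$. If a real function $f$ satisfies*
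$$(f(y')-f(y))\langle\phi_y,\phi_{y'}\rangle=\langle\mathsf a_y,\phi_{y'}\rangle+\langle\phi_y,\mathsf b_{y'}\rangle$$
*for all $y,y'$, then $\|f(y)-f(y')\|_2\le\|\mathsf a_y\|_2+\|\mathsf b_y\|_2$.*

*Proof.* Let $V$ have columns $\sqrt{\nu_y}\,\phi_y$, with polar decomposition $V=OW$ and $W=(V^*V)^{1/2}$. Give $(y,y')$ probability $|W_{yy'}|^2$, and let $o_y$ be the columns of $O$. The first claims follow from $W=O^*V$ and $(W^2)_{yy}=\nu_y$.

Let $F=\operatorname{diag}f$. The hypothesis says that $W^2F-FW^2=B_1W+WB_2$, with $|B_1|\le\|\mathsf a_y\|_2$ and $|B_2|\le\|\mathsf b_y\|_2$. In an eigenbasis of $W$, with eigenvalues $w_j\ge0$, this gives
$$|w_j-w_k||F_{jk}|\le|(B_1)_{jk}|+|(B_2)_{jk}|.$$
Finally, $|WF-FW|=\|f(y)-f(y')\|_2$. ∎

**Proof of Lemma 3.** For (i), take $M=I$ and $\kappa=0$, and center $X$. For (ii), take $\kappa=1/8$.

For a law $P$, let $H(P)$ be its Shannon entropy. Let $\mathsf S(P)$ be the von Neumann entropy of $\mathbb E_P\phi_{MX}\phi_{MX}^*$. This is at most the entropy of the diagonal in the Hermite basis. Comparing that diagonal with the sub-probability weights $\frac12(2d)^{-\text{degree}}$ gives
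$$\mathsf S(P)\le\log2+\log(2d)\,\mathbb E_P|MX|^2.$$

Among all decompositions of the law $P$ of $X$ as a mixture $\mathbb E_\omega P_\omega$, minimize
$$\mathbb E_\omega\big[\mathsf S(P_\omega)-\tfrac12H(P_\omega)-\kappa|z_\omega|^2\big].$$
A finite minimizer exists by continuity and Carathéodory's theorem. Comparison with the trivial decomposition gives
$$\tfrac12I(X;\omega)\le\mathsf S(P)+\kappa\,\mathbb E|z_\omega|^2.$$
This is the bound in (i). In (ii), (1) gives $\mathbb E|z_\omega|^2\le2(I(X;\omega)+L)$, and the stated bound follows.

Now fix $\omega$ and $P'\ll P_\omega$. Split $P_\omega=tP'+(1-t)P''$ for small $t>0$. The splitting bit has information $t\,\mathrm{KL}(P'\|P_\omega)+O(t^2)$ with $X$. Holevo's bound (Holevo 1973) says that the drop in average $\mathsf S$ is at least the information between this bit and any measurement $\xi$ of $MX$. That information is at least $t\,\mathrm{KL}(P'_\xi\|P_{\omega,\xi})$, where the subscript denotes the law of $\xi$.

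The split cannot lower the objective. Letting $t\to0$ gives
$$\mathrm{KL}(P'_\xi\|P_{\omega,\xi})+\kappa|\mathbb E_{P'}X-z_\omega|^2\le\tfrac12\mathrm{KL}(P'\|P_\omega).$$
This holds for every $P'$. By the Donsker–Varadhan formula, the first term on the left yields (4). When $\kappa=1/8$, the second yields 2-sub-Gaussianity. ∎

**Proof of Lemma 4.** Expanding (4) to second order gives
$$\operatorname{Var}\mathbb E[F(\xi)\mid X]\le\tfrac12\operatorname{Var}F(\xi).\tag{15}$$

(a) Let $\Psi$ be the log moment generating function of $X$. Taking $F=\langle\lambda,X+G\rangle$ in (4) gives $\Psi(2\lambda)\le2\Psi(\lambda)+|\lambda|^2$. Iterating toward $0$ gives $\Psi(\lambda)\le|\lambda|^2/2$.

(b) Decompose the variance conditionally on $X$. Bound the two parts by the Gaussian Poincaré inequality and by (15).

(c) Let $\Psi(t)=\log\mathbb Ee^{tX^\top BX}$. Take Poisson counts $\xi_l$ in an eigenbasis of $B$, with eigenvalues $b_l$, and put $F=\frac t2\sum b_l\xi_l$. Then (4) gives $\Psi(t)\le2\Psi(e^{t/2}-1)$. Set $t_0=1$ and $t_{j+1}=e^{t_j/2}-1\le0.65\,t_j$. Then $2^jt_j\le\exp(\sum_kt_k/2)<5$, so $\Psi(1)\le5\Psi'(0)$.

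(d) With $u=x'-x$, a cubic polynomial satisfies
$$f(x')-f(x)=\tfrac12\langle\nabla f(x)+\nabla f(x'),u\rangle+\tfrac1{12}\langle\nabla^2f(x)-\nabla^2f(x'),u^{\otimes2}\rangle.$$
Subtract $\mathbb E\nabla^2f$ from both Hessians. We have $(iu)^{\otimes j}\langle\phi_x,\phi_{x'}\rangle=\mathbb E[\mathsf H_j(G)e^{i\langle G,u\rangle}]$. So Lemma 8 bounds $\mathbb E(f(X)-f(X'))^2$ by the right side of (d). The variable $X'$ is a measurement of $X$, so (15) gives $\mathbb E(f(X)-f(X'))^2\ge(2-\sqrt2)\operatorname{Var}f$. ∎

**Proof of Lemma 5.** We use two known results.

*Fact 1.* If $X$ is finitely supported and $w$-sub-Gaussian, there is a coupling with $G$ such that $\mathbb E[\sqrt{Cw}\,G\mid X]=X$ and $\operatorname{Cov}(G\mid X)\preceq I$. Indeed, van Handel (2025, Theorem 1.1) gives domination in convex order. Hua et al. (2026, Proposition 3.3) then give a martingale coupling whose conditional laws are 1-uniformly log-concave. The covariance bound is the Brascamp–Lieb inequality.

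*Fact 2.* Let $\kappa$ be a symmetric 4-tensor in dimension at most $d\le e^L$. If all its flattenings into matrices have operator norm at most $c$, then
$$\big\|\,\|\kappa(GG^\top-I,\cdot)\|_{\rm op}\big\|_L\le CLc.$$
This is Gaussian decoupling followed by the iterated noncommutative Khintchine inequality (Haagerup and Pisier 1993).

Let $y=\theta-\mathbb E\theta$, whose covariance satisfies $\Gamma\preceq I$. We first show that, outside a set of negligible $\mu$-measure,
$$\|\langle x,y\rangle\|_{L^4(y)}\le CL^{3/2}(s(x)+1).\tag{16}$$

We may assume that $|x|\le N$. The eigenvalues of $\Gamma$ that are at most $2^{-L}$ contribute negligibly. Split the others into $L$ dyadic blocks. Fix a block with eigenvalues in $(c/2,c]$, project $x$ and $y$ onto it, and let $\kappa$ be the fourth cumulant tensor of $y$.

For a symmetric matrix $B$, Lemma 4(d) gives $\operatorname{Var}(y^\top By)\le Cc|B|^2$. For a symmetric 3-tensor $B$, let $f=B(y,y,y)-3B(\Gamma,y)$. Its gradient consists of centered quadratic forms, so Lemma 4(d) also gives $\operatorname{Var}f\le Cc|B|^2$. We have
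$$\kappa(B,B')=\operatorname{Cov}(y^\top By,y^\top B'y)-2\operatorname{tr}(B\Gamma B'\Gamma)$$
for symmetric matrices, and $\kappa(u,B)=\mathbb E[\langle u,y\rangle f]$ for symmetric 3-tensors. Hence all flattenings of $\kappa$ have norm at most $Cc$.

Suppose that the set $\{|x|\le N:\ \kappa(xx^\top,xx^\top)>C_2L^2c|x|^2+1\}$ has measure at least $2^{-L}$. Let $X$ be a context conditioned on this set and multiplied by an independent random sign. Then $X$ is $CL$-sub-Gaussian. By Fact 1, for some $w\le CL$,
$$XX^\top-E=w\,\mathbb E[GG^\top-I\mid X],\qquad E:=w(I-\operatorname{Cov}(G\mid X)).$$
Here $0\preceq E\preceq wI$ and $\mathbb E\operatorname{tr}E=\mathbb E|X|^2$. Therefore
$$\mathbb E\kappa(XX^\top,XX^\top)=\mathbb E\kappa(E,E)+w\,\mathbb E\kappa(GG^\top-I,XX^\top+E).$$

The first term is at most $Ccw\,\mathbb E|X|^2$. For the second, Fact 2 gives $\|\kappa(GG^\top-I,\cdot)\|_{\rm op}\le CLc$ outside an event of probability $2^{-L}$. So the second term is at most $CLcw\,\mathbb E|X|^2+\mathsf{neg}$. For large $C_2$, this contradicts the definition of the set.

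Since $\mathbb E\langle x,y\rangle^4=\kappa(xx^\top,xx^\top)+3(x^\top\Gamma x)^2$, each block contributes at most $C\sqrt L(s(x)+1)$ to the $L^4$ norm. The triangle inequality gives (16).

Finally, with $U=\langle x,\theta\rangle$,
$$\mathsf v(x)=2\,\mathbb EU_+\,\mathbb P[U<0]+2\,\mathbb EU_-\,\mathbb P[U\ge0].$$
This implies both $\mathsf v(x)\ge q(x)-p(x)$ and $\mathsf v(x)\ge2q(x)\mathbb E|U|\ge q(x)\mathbb E|\langle x,y\rangle|$. The first inequality proves the lemma when $s(x)\le1$. When $s(x)>1$, Hölder's inequality and (16) give $\mathbb E|\langle x,y\rangle|\ge s(x)/(CL^3)$, and the second inequality applies. ∎

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

Anantharam, V., A. Gohari, S. Kamath, C. Nair. 2013. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

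Austin, T. 2018. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS* **128**.

Bastani, H., M. Bayati. 2020. Online decision making with high-dimensional covariates. *Operations Research* **68**(1).

Bastani, H., M. Bayati, K. Khosravi. 2021. Mostly exploration-free algorithms for contextual bandits. *Management Science* **67**(3).

Diakonikolas, I., S. Hopkins, A. Pensia, S. Tiegel. 2025. SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*.

Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176**.

Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* **3**(1).

Haagerup, U., G. Pisier. 1993. Bounded linear operators between C\*-algebras. *Duke Math. J.* **71**.

Hanna, O., L. Yang, C. Fragouli. 2023. Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*.

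Hao, B., T. Lattimore, C. Szepesvári. 2020. Adaptive exploration in linear contextual bandit. *AISTATS*.

Hausladen, P., W. Wootters. 1994. A "pretty good" measurement for distinguishing quantum states. *J. Modern Optics* **41**.

Holevo, A. 1973. Bounds for the quantity of information transmitted by a quantum communication channel. *Probl. Inf. Transm.* **9**.

Hua, D., A. Song, S. Tudose. 2026. On Talagrand's convexity conjecture. arXiv:2605.10908.

Lee, H., T. Hwang, M. Oh. 2025. Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Letwin, B., V. Reis, T. Rothvoss. 2026. Strongly log-concave measures and lattices. arXiv:2610.29238.

Li, J., A. Liu. 2022. Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Mao, X., Z. Tang, Y. Wang. On the optimal regret of linear contextual bandit under generalized margin condition. Manuscript.

Papini, M., A. Tirinzoni, M. Restelli, A. Lazaric, M. Pirotta. 2021. Leveraging good representations in linear contextual bandits. *ICML*.

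Regev, O., N. Stephens-Davidowitz. 2017. A reverse Minkowski theorem. *STOC*.

Russo, D., J. Zou. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Sion, M. 1958. On general minimax theorems. *Pacific J. Math.* **8**.

van Handel, R. 2025. On the subgaussian comparison theorem. arXiv:2512.18588.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
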